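# Exchangeability explains why subsampling improves worst-class error

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjovsky, Chaudhuri and Lopez-Paz (2022) showed that, for imbalanced Gaussian or Laplace classes on the line, the hard-margin SVM attains a smaller worst-class error once the majority class is subsampled. Their proof goes through the limit laws of extreme value theory. We give a short and self-contained proof that needs no limit law. It rests on the fact that each of $k+1$ independent draws from a density is the largest with probability $1/(k+1)$. We recover their bounds with the same or better constants, and we remove one failure term and one side condition from the Gaussian theorem.

## 1. Introduction

Take two well-separated classes of the same symmetric shape on the line, with 990 examples from one and 10 from the other. Record how far each example strays from its own mean toward the opposite class. These 1000 deviations are independent and identically distributed, so the largest belongs to the majority class with probability 99%. The SVM places its threshold midway between the two closest opposing examples, so with that probability it encroaches on the minority class. If we keep only 10 majority examples, the odds are even again.

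This count gives the direction of the bias. The main theorem of Arjovsky et al. (2022, Theorem 4) bounds its size for Gaussian classes, along with its effect on the worst-class error. Their proof approximates the two extreme deviations by Gumbel variables, using the Fisher–Tippett–Gnedenko theorem and the Gaussian normalizing sequences. It then uses the logistic law of a difference of Gumbel variables, and estimates how both the centering and the scaling change between the two sample sizes.

**Contribution.** We show that the count also gives the size of the bias. The method is the following:

> *To find out whether a minority deviation can beat the majority after a head start, remove the head start, pay a ratio of densities, and count.*

After fixing the model (Section 2), we turn this into a three-line lemma (Section 3). Applied with a positive head start, the lemma controls training on all the data. Applied with a negative one, it controls subsampling. This gives the Gaussian theorem and its Laplace companion (Section 4). The proofs are in the appendices and use only calculus and union bounds.

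## 2. Learning setup

We use the model and the elementary reductions of Arjovsky et al. (2022), which we derive here for completeness. Let $f$ be an even probability density with tail $Q(x)=\int_x^\infty f$, and let $\mu>0$. The training set has $n$ positive examples $\mu-\eta_j$ and $m=\beta n$ negative examples $-\mu+\xi_i$, where $1\le m<n$. All the $\xi_i$ and $\eta_j$ are independent with density $f$.

A threshold $\theta$ predicts the positive class to its right. Its errors on the two classes are $Q(\mu-\theta)$ and $Q(\mu+\theta)$, so its worst-class error is

$$\mathrm{wce}(\theta)=Q(\mu-|\theta|). \tag{1}$$

This is nondecreasing in $|\theta|$.

### 2.1. Training algorithm

By a union bound,

$$\Pr(\text{some example lies on the wrong side of }0)\le 2nQ(\mu). \tag{2}$$

Outside this event the data are separable. The hard-margin SVM then selects the separating threshold farthest from the data, which is the midpoint of the largest negative example and the smallest positive example.

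### 2.2. The two solutions

Empirical risk minimization (ERM) trains the SVM on all the data. Subsampling (SUB) keeps only $m$ positive examples. These are chosen independently of their values, so we may take them to be the first $m$. With $A=\max_{i\le m}\xi_i$ and $B_k=\max_{j\le k}\eta_j$, the two midpoints are

$$\theta_{\rm erm}=\tfrac12(A-B_n),\qquad \theta_{\rm sub}=\tfrac12(A-B_m). \tag{3}$$

We take (3) as a definition for every sample and add (2) to the failure probability. Hence we never condition on separability.

## 3. Some exchangeability

The following lemma compares the two maxima in (3) directly.

**Lemma 1.** *Let $t\in\mathbb R$ and $c\ge0$, and let $I$ be an interval on which $f(x-t)\le c f(x)$. Then*

$$\Pr(A+t\ge B_k,\ A+t\in I)\le \frac{cm}{k+1}.$$

*Proof.* The variable $\xi_i+t$ is independent of $B_k$, and its density on $I$ is at most $cf$. Hence

$$\Pr(\xi_i+t\ge B_k,\ \xi_i+t\in I)\le c\Pr(\xi_i\ge B_k)=\frac{c}{k+1},$$

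because each of $\xi_i,\eta_1,\dots,\eta_k$ is equally likely to be the largest. Sum over $i\le m$. ∎

## 4. Results for the one-dimensional case

### 4.1. Uniform

Let $f$ be uniform on $[-\frac12,\frac12]$ and let $\mu=\frac12$, so the data are separable almost surely. The variables $\frac12-A$ and $\frac12-B_k$ are nonnegative, with means $1/(m+1)$ and $1/(k+1)$. By (3), both thresholds satisfy $\mathbb E|\theta|\le 1/(m+1)$. They therefore share the limit $0$ as $m\to\infty$, which recovers Theorem 2 of Arjovsky et al. (2022).

### 4.2. Laplace

**Theorem 1.** *Let $0<\epsilon,\gamma<1$, $f(x)=\frac12e^{-|x|}$ and $\mu=\log(n/\epsilon)$. With probability at least $1-\epsilon-3\gamma-2^{1-m}$, the training data are separable and*

$$|\theta_{\rm erm}|\ge\tfrac12\log(\gamma/\beta),\qquad |\theta_{\rm sub}|\le\tfrac12\log(1/\gamma),$$

$$\mathrm{wce}(\theta_{\rm erm})\ge\frac{\epsilon\sqrt\gamma}{2n\sqrt\beta},\qquad \mathrm{wce}(\theta_{\rm sub})\le\frac{\epsilon}{2n\sqrt\gamma}.$$

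The two errors thus differ by a factor of at least $\gamma/\sqrt\beta$. Arjovsky et al. (2022, Theorem 3 and Appendix C) obtain these bounds for large samples, with the last one larger by a factor of two. Theorem 1 holds at every sample size. Its proof is in Appendix A.

### 4.3. Gaussian

We come to the main theorem. Write $\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$.

**Theorem 2.** *Fix $0<\epsilon,\gamma<1$. Let $f=\varphi$, and let $\mu>0$ solve $\varphi(\mu)/\mu=\epsilon/n$. There is an $n_0=n_0(\epsilon,\gamma)$ such that, for all $n\ge n_0$ and $\beta\ge n^{-3/4}$, with probability at least $1-2\epsilon-3\gamma$ the training data are separable and*

$$|\theta_{\rm erm}|\ge\frac{\frac23\log(1/\beta)-2\log(1/\gamma)}{2\sqrt{2\log(\beta n)}},\qquad |\theta_{\rm sub}|\le\frac{\log(1/\gamma)}{2\sqrt{2\log(\beta n)}}, \tag{4}$$

$$\mathrm{wce}(\theta_{\rm erm})\ge\frac{\epsilon\gamma^{1/4}}{2n\beta^{1/12}},\qquad \mathrm{wce}(\theta_{\rm sub})\le\frac{2\epsilon}{\gamma n}. \tag{5}$$

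Here the ratio of the errors is at least $\gamma^{5/4}/(4\beta^{1/12})$, which diverges as $\beta\to0$.

The four inequalities and the range of $\beta$ are those of Arjovsky et al. (2022, Theorem 4), and our statement is stronger in two respects. Theirs holds with probability $1-2\epsilon-2\delta-3\gamma$, where $\delta$ pays for the Gumbel approximation. It also asserts (5) under an additional condition on $n$, $\beta$ and $\epsilon$ (their proof uses $\beta^2n\ge1/\epsilon$). The proof in Appendix B needs neither $\delta$ nor that condition.

## 5. Related work

The closest work is Arjovsky et al. (2022), to whom the problem and the form of the bounds are due. Its conference version (Chaudhuri et al., 2023) retains the Gaussian theorem and the extreme value framework. We know of no earlier proof of that theorem outside this framework. We do not revisit the separate results of these papers on Fréchet tails, general tail types, imbalanced groups or higher dimensions.

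Wallace et al. (2011) had argued that imbalance pushes a separator toward the minority class and that undersampling counteracts this. Idrissi et al. (2021) give empirical evidence in terms of worst-group accuracy. Boucheron and Thomas (2012) prove nonasymptotic bounds for order statistics through Rényi's representation, which we do not need.

The ingredients of our argument are classical. The rank probability $1/(k+1)$ underlies conformal prediction (Vovk et al., 2005). Shifting one noise variable at the price of a density ratio is familiar from the analysis of Report Noisy Max (Dwork and Roth, 2014). Truncating a likelihood ratio before taking a union bound is standard in channel coding (Shannon, 1957). The Gaussian tail estimate (6) below is the usual Mills ratio bound (Feller, 1968), which Arjovsky et al. also use to pass from thresholds to errors.

## 6. Conclusions

In one dimension, the SVM threshold is half the difference of two sample maxima. Exchangeability and a density ratio control this difference without identifying the limiting law of either maximum. This is enough to establish the advantage of subsampling for both Gaussian and Laplace classes.

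## References

Arjovsky, M., Chaudhuri, K., and Lopez-Paz, D. Throwing away data improves worst-class error in imbalanced classification. arXiv:2205.11672v1, 2022.

Boucheron, S. and Thomas, M. Concentration inequalities for order statistics. arXiv:1207.7209, 2012.

Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. Why does throwing away data improve worst-group error? In *ICML*, PMLR 202:4144–4188, 2023.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Volume 1. Wiley, 1968.

Idrissi, B. Y., Arjovsky, M., Pezeshki, M., and Lopez-Paz, D. Simple data balancing achieves competitive worst-group-accuracy. arXiv:2110.14503, 2021.

Shannon, C. E. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

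Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wallace, B. C., Small, K., Brodley, C. E., and Trikalinos, T. A. Class imbalance, redux. In *ICDM*, 2011.

## A. Proof for the Laplace distribution

*Proof of Theorem 1.* Put $\tau=\log(\gamma/\beta)$ and $\sigma=\log(1/\gamma)$.

The bound $|\theta_{\rm erm}|\ge\tau/2$ is trivial if $\tau\le0$. Otherwise, Lemma 1 with $t=\tau$, $I=\mathbb R$ and $c=e^\tau$ gives $\Pr(B_n-A\le\tau)\le\beta e^\tau=\gamma$.

With $t=-\sigma$, $I=[0,\infty)$ and $c=\gamma$, the lemma gives

$$\Pr(A-B_m\ge\sigma)\le\gamma+\Pr(B_m<0)=\gamma+2^{-m}.$$

By symmetry, the same bound holds for $B_m-A$. Adding $2nQ(\mu)=\epsilon$ from (2) to these three probabilities proves the claims on separability and on the thresholds.

Finally, $Q(\mu-u)\le\frac{\epsilon}{2n}e^{u}$ for all $u$, with equality when $u\le\mu$. Take $u=\sigma/2$ and $u=\tau/2\le\mu$, and apply (1). ∎

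## B. Proof for the Gaussian distribution

*Proof of Theorem 2.* We may assume $\gamma<1/3$, since otherwise there is nothing to prove. Differentiation shows that $\varphi(x)/x=\int_x^\infty(1+y^{-2})\varphi(y)\,dy$ for $x>0$. Hence $\varphi(x)/x$ is decreasing, and

$$\frac{\varphi(x)}{2x}\le Q(x)\le\frac{\varphi(x)}{x}\le e^{-x^2/2}\qquad(x\ge1). \tag{6}$$

Set

$$r=\sqrt{2\log n},\quad s=\sqrt{2\log m},\quad g=\log(1/\gamma),\quad \tau=\frac{\frac23\log(1/\beta)-2g}{s},\quad \sigma=\frac gs.$$

In this notation, (4) reads $|A-B_n|\ge\tau$ and $|A-B_m|\le\sigma$. For large $n$,

$$r/2\le s\le r\qquad\text{and}\qquad r/2\le\mu\le r. \tag{7}$$

The first pair restates $n^{1/4}\le m\le n$. The second holds because $n\varphi(x)/x$ equals $\epsilon$ at $x=\mu$, tends to $\infty$ at $x=r/2$, and tends to $0$ at $x=r$. In particular, $s$ and $\mu$ tend to infinity uniformly in $\beta$. Below we only require them to be large in terms of $\gamma$, so $n_0$ does not depend on $\beta$.

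**The ERM threshold.** The claim is trivial if $\tau\le0$, so suppose $\tau>0$. By (7), $\log(1/\beta)=\frac12(r+s)(r-s)\le\frac32s(r-s)$, and therefore

$$r-\tau\ge s+2g/s. \tag{8}$$

On $I=(-\infty,r]$, the ratio $\varphi(x-\tau)/\varphi(x)=e^{\tau x-\tau^2/2}$ is at most its value at $r$, which is $c=ne^{-(r-\tau)^2/2}$. A union bound gives $\Pr(A+\tau\notin I)\le mQ(r-\tau)$. By Lemma 1, (6), (8) and $m=e^{s^2/2}$,

$$\Pr(B_n-A\le\tau)\le me^{-(r-\tau)^2/2}+mQ(r-\tau)\le2me^{-(s+2g/s)^2/2}\le2\gamma^2. \tag{9}$$

**The SUB threshold.** On $I=[s-2,\infty)$, the ratio $\varphi(x+\sigma)/\varphi(x)$ is at most $c=e^{-\sigma(s-2)}=\gamma^{1-2/s}$. If $A-\sigma\ge B_m$, then either $A-\sigma\in I$ or $B_m<s-2$. For $s\ge2$ we have $Q(s-2)\ge\int_{s-2}^{s-1}\varphi\ge\varphi(s-1)$, so

$$\Pr(B_m<s-2)=(1-Q(s-2))^m\le e^{-m\varphi(s-1)}.$$

Lemma 1 with $t=-\sigma$ and the symmetry between $A$ and $B_m$ now give

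$$\Pr(|A-B_m|\ge\sigma)\le2\gamma^{1-2/s}+2e^{-m\varphi(s-1)}. \tag{10}$$

Since $m\varphi(s-1)=e^{s-1/2}/\sqrt{2\pi}$, the right side tends to $2\gamma$ as $s\to\infty$. As $2\gamma^2<\gamma$, the bounds (9) and (10) sum to at most $3\gamma$ for large $n$. By (2) and (6), separability fails with probability at most $2\epsilon$. Thus separability and (4) hold with the stated probability.

**The errors.** It remains to deduce (5) from (4). For $\mu\ge2$ and $0\le u\le\mu/2$, we have

$$\frac{\varphi(\mu-u)}{\mu-u}=\frac\epsilon n\cdot\frac{\mu}{\mu-u}\,e^{\mu u-u^2/2},$$

so (6) yields

$$\frac{\epsilon}{2n}\,e^{\mu u/2}\le Q(\mu-u)\le\frac{2\epsilon}{n}\,e^{\mu u}. \tag{11}$$

For SUB, take $u=\sigma/2\ge|\theta_{\rm sub}|$. Then $u\le\mu/2$ for large $n$, and $\mu u\le g$ because $\mu\le2s$. By (1) and (11), $\mathrm{wce}(\theta_{\rm sub})\le2\epsilon/(\gamma n)$.

For ERM, take $u=\max(\tau,0)/2\le|\theta_{\rm erm}|$. By (7) and (8), $u\le(r-s)/2\le\mu/2$. Since $\mu\ge s/2$, (1) and (11) give

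$$\mathrm{wce}(\theta_{\rm erm})\ge\frac{\epsilon}{2n}\,e^{s\tau/8}=\frac{\epsilon\gamma^{1/4}}{2n\beta^{1/12}}.\qquad∎$$
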